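# Optimal Dimension-Free Last-Iterate Rates for Stochastic Bilevel Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic monotone bilevel variational inequalities (BVIs), Khalafi and Boob bound the feasibility and optimality gaps of an averaged iterate by $\mathcal O(k^{-1/4})$ and leave last-iterate methods open. We show that this rate is impossible at the iterates themselves, and we find the best possible one. We assume bounded monotone operators on a compact convex set and unbiased oracles with bounded variance. The iterates are the points where the oracles are called, and a guarantee must hold for every $k$ with a constant independent of the dimension. For $1\le p\le 2$, the optimal rate in $L^p$ over all randomized methods is $k^{-2/(8+p)}$. This is $k^{-2/9}$ in expectation and $k^{-1/5}$ in root mean square. The lower bound holds even for Lipschitz operators. If the outer operator is strongly monotone and possibly nonsmooth, the optimal expected rate is $k^{-3/10}$ at the iterates and $k^{-1/3}$ at a freely chosen output. The latter result rules out the complexity $\mathcal O(\epsilon^{-4/5})$ previously stated for this class. The upper and lower bounds match up to constant factors.

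## 1 Introduction

Let $X\subset\mathbb R^n$ be compact and convex, and let $F,H:X\to\mathbb R^n$ be monotone. The inner variational inequality (VI) has the solution set
$$X_F^*=\{x\in X:\ \langle F(x),y-x\rangle\ge0\ \ \forall y\in X\}.$$
The bilevel problem selects a point of this set through a second VI:
$$\text{find } x^*\in X_F^*:\qquad \langle H(x^*),y-x^*\rangle\ge 0\quad\forall y\in X_F^*. \tag{1.1}$$

Khalafi and Boob [1] solve (1.1) from noisy values of $F$ and $H$ by regularized operator extrapolation (R-OpEx). Their method has a single sequence of iterates and samples each operator once at each iterate. Its $\mathcal O(k^{-1/4})$ guarantee concerns an average of the iterates, and they name last-iterate methods as a direction for further work.

The distinction matters when sampling an operator means using a decision, as when travel times are observed under a chosen traffic flow. We therefore ask how accurate the sampled points can be.

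**Related work: Last iterates for variational inequalities.** Averaging gives the rate $k^{-1/2}$ for a single stochastic monotone VI [2]. In convex minimization the sampled points can attain the same rate [3]. For smooth deterministic games, Golowich et al. [4] prove last-iterate lower bounds for a class of linear iterative methods. Recent last-iterate guarantees for single-level stochastic problems appear in [5, 6, 7]. The closest lower bound in spirit is that of Fiegel et al. [8]. They show that uncoupled learning in matrix games with bandit feedback cannot beat $k^{-1/(2+p)}$ in $L^p$ for $p\le2$. We borrow their $L^p$ criterion and the idea of exploring at random times.

**Bilevel variational inequalities.** Gap estimates at averaged points are given in [9, 10, 11] for deterministic problems and in [12] for finite sums. Boţ et al. [13] obtain deterministic last-iterate rates when the outer level is a convex objective and a geometric condition holds. For a general monotone outer operator, [14] bounds the inner residual at the last iterate but still measures the outer gap at an average. Lower bounds for convex simple bilevel optimization are given in [15]. We know of no earlier last-iterate lower bound for (1.1), and of no last-iterate rate for both gaps in the stochastic, merely monotone case.

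**Lower-bound constructions and regularization.** Bilinear chains are standard in lower bounds for saddle problems [16]. We hide a chain at random, as in [17], and let the oracle reveal new coordinates with small probability, following Arjevani et al. [18]; see [19] for monotone chains of this kind. Our method combines Tikhonov regularization as in [1, 9], a moving anchor as in [20], and restarts as in [21].

**Contributions:** All results are dimension-free and use the assumptions of Section 2.

**First**, no method has a last-iterate rate better than $k^{-2/(8+p)}$ in $L^p$ for $1\le p\le2$. The bound $k^{-2/9}$ also holds for the signed expected gaps used in [1]. The main new ingredient is an inner solution set whose normal directions are hidden at many scales. It makes the outer gap charge for the information that a query obtains about the inner operator.

**Second**, for each such $p$ we give a method that attains this rate without smoothness and without knowing the horizon.

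**Third**, for strongly monotone and possibly nonsmooth $H$, the optimal expected last-iterate rate is $k^{-3/10}$.

**Finally**, in that class the optimal expected rate of an arbitrary output is $k^{-1/3}$. Hence the rate $k^{-5/4}$ stated in [1] cannot hold.

*Table 1: Rates after $k$ oracle calls. The entries marked $\Theta$ are proved here.*

| Outer operator | Criterion | Arbitrary output | Last iterate |
|---|---|---|---|
| Monotone | Expectation | $\mathcal O(k^{-1/4})$ [1] | $\Theta(k^{-2/9})$ |
| Monotone | $L^p$, $1\le p\le 2$ | $\mathcal O(k^{-1/4})$ (Lemma 3) | $\Theta(k^{-2/(8+p)})$ |
| Strongly monotone | Expectation | $\Theta(k^{-1/3})$ | $\Theta(k^{-3/10})$ |

**Outline:** Section 2 fixes the model. Section 3 describes the hard instance and the method, Section 4 states the results, and Section 5 concludes. The proofs are in the Appendix.

## 2 Notation and preliminaries

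Norms of vectors are Euclidean. For a random vector $V$, put $\|V\|_{L^2}=(\mathbb E\|V\|^2)^{1/2}$. We fix $\Lambda=20$. We write $A\lesssim B$ if $A\le CB$ for a constant depending only on $\Lambda$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. The upper bounds hold for every $\Lambda\ge1$.

For $\mu\in\{0,1\}$, the class $\mathcal P_\mu$ consists of the instances, in any dimension, with the following properties.

- $X$ is compact and convex with diameter at most $\Lambda$, and $X_F^*\neq\emptyset$.
- $F$ and $H$ are measurable and monotone, with $\|F\|,\|H\|\le\Lambda$ on $X$.
- $\langle H(x)-H(y),x-y\rangle\ge\mu\|x-y\|^2$ on $X$.
- The oracles $\mathfrak F(x,\xi)$ and $\mathfrak H(x,\xi)$ have means $F(x)$ and $H(x)$ and variances at most $\Lambda^2$.

This is the nonsmooth stochastic setting of [1] with fixed constants.

**Convergence criteria.** The feasibility and optimality gaps of $x\in X$ are
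$$\mathrm{Gap}_F(x)=\sup_{y\in X}\langle F(y),x-y\rangle,\qquad \mathrm{Gap}_H(x)=\sup_{y\in X_F^*}\langle H(y),x-y\rangle .$$
Both are $\Lambda$-Lipschitz and at most $\Lambda^2$ in absolute value. The first is nonnegative, while the second can be negative. Put
$$\mathrm{Err}=\max\{\mathrm{Gap}_F,\mathrm{Gap}_H\},\qquad S=\mathrm{Gap}_F+\mathrm{Gap}_H\le2\,\mathrm{Err}.$$
The criterion of [1] bounds the two expected gaps separately. Upper bounds on $\mathbb E\,\mathrm{Err}$ and lower bounds on $\mathbb E S$ both transfer to it.

**Definition 1.** A *method* knows $X$. At step $k$ it chooses the *iterate* $x_k\in X$ as a measurable function of its own randomness and the earlier answers. It then receives $\mathfrak F(x_k,\xi_k)$ and $\mathfrak H(x_k,\xi_k)$ for a fresh independent sample $\xi_k$.

R-OpEx is such a method. A mini-batch counts as a repeated iterate, and the intermediate points of an extragradient scheme count as iterates.

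**Definition 2.** A method has *last-iterate rate $k^{-r}$ in $L^p$* on $\mathcal P_\mu$ if there is a constant $C$ with $(\mathbb E\,\mathrm{Err}(x_k)^p)^{1/p}\le Ck^{-r}$ for all $k\ge1$ and all instances in $\mathcal P_\mu$.

It is essential to judge every $k$. If only one prescribed step were judged, a method could move to its average at that step.

## 3 The hard instance and the damped regularized method

### 3.1 The hard instance

Fix $\mu\in\{0,1\}$ and an even integer $T\ge4$. Set
$$(R,a)=\begin{cases}(1,\ T^{-1/2}),&\mu=0,\\ (T^{-1},\ T^{-2}),&\mu=1,\end{cases}\qquad b=1+\mu R,\quad \kappa=\frac{ab}{R},\quad \varepsilon_T=\frac{a^2}{R}.$$
In both cases $a\sqrt T\le R\le1$, $\mu RT\le1$, $b^T\le3$ and $\kappa\le\frac12$.

**Operators.** The variables are two scalars $s,h$ and two arrays $w=(w_1,\dots,w_T)$ and $u=(u_1,\dots,u_T)$ with layers in $\mathbb R^{T+1}$. The entries of $w_j$ are $w_{j,l}$ for $0\le l\le T$. The *rank* of $w_{j,l}$ is $j+l$.

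Let $d\in\mathbb R^{T+1}$ be the unit vector with $d_l=2^{-l}d_0$ and $d_0>0$, so that $d_0\ge\sqrt3/2$. With $w_{T+1}=0$, define
$$(Zw)_j=b^{T-j}\langle d,w_j\rangle,\qquad (Mw)_j=w_j-w_{j+1}.$$

Let $J(\alpha_1,\alpha_2)=(\alpha_2,-\alpha_1)$. Section A.1 constructs a monotone map $B:\mathbb R^2\to\mathbb R^2$, Lipschitz with an absolute constant, such that
$$B(\alpha)=J\alpha\ \text{ if }\|\alpha\|\le\tfrac32a,\qquad \|B(\alpha)\|\le2\min\{\|\alpha\|,a\}\ \text{ for all }\alpha. \tag{3.1}$$
For $\zeta\in\mathbb R^T$ write $E_j\zeta=(\zeta_j,\zeta_{j+1})$, let $e_j$ be the standard basis vectors, and put
$$G(\zeta)=\sum_{j=1}^{T-1}E_j^\top B(E_j\zeta)+\zeta_Te_T-ae_1 .$$
With $\zeta=Zw$, the operators in the variables $(s,h,w,u)$ are
$$
\begin{aligned}
F&=\Big(s-2h+\kappa\zeta_T,\ \ h,\ \ Z^\top\big(\kappa^2G(\zeta)-\kappa he_T\big),\ \ 0\Big),\\
H^0&=\Big(1+\mu\kappa a,\ \ 0,\ \ R^{-1}\big(Mw-(M+M^\top)u\big),\ \ R^{-1}Mu\Big).
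\end{aligned}\tag{3.2}
$$

**Domain.** Let $X=[-2,2]\times\mathbb B(1)\times\mathbb B(2R)$, where $\mathbb B(r)$ is the centered ball of radius $r$ in $\mathbb R^{n_0}$. The first coordinate is $s$.

A *placement* assigns $h$ to one coordinate of the first ball and the entries of $(w,u)$ to distinct coordinates of the second. We call these coordinates *hidden*. There are at most $3T^2$ of them. The maps $F$ and $H^0$ ignore the remaining coordinates and have zero components there. Finally, set $H(x)=H^0(x)+\mu x$.

**Oracles.** Fix a small $\vartheta\in(0,1)$. Let $\hat x$ be obtained from $x$ by setting to zero each hidden coordinate of absolute value at most $\nu$. Choose $\nu>0$ so small that
$$\|F(x)-F(\hat x)\|,\quad \|H^0(x)-H^0(\hat x)\|,\quad |S(x)-S(\hat x)|\ \le\ \vartheta\qquad\text{on }X. \tag{3.3}$$
Since $\|x-\hat x\|\le\sqrt3\,T\nu$, this choice can be made independently of $n_0$ and the placement. Then take $n_0\ge 3T^2+12T^2/(\nu^2\vartheta)$.

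Let $t(x)$ be the maximum of $T/2$ and the ranks of the nonzero entries of $w$ at $x$. For $i\ge1$, let $f_i(x)$ be the part of $F(x)$ on the $w$-coordinates of rank $t(x)+i$, and put $q_i(x)=\min\{1,2^i\|f_i(x)\|^2\}$.

For a vector $v$, let $[v]_q$ equal $v/q$ if a coin of bias $q$ shows heads, and $0$ otherwise. Using independent coins, define
$$
\begin{aligned}
\mathfrak F(x)&=F(\hat x)-\sum_{i\ge1}f_i(\hat x)+\sum_{i\ge1}[f_i(\hat x)]_{q_i(\hat x)}+[F(x)-F(\hat x)]_\vartheta,\\
\mathfrak H(x)&=\mu x+H^0(\hat x)+[H^0(x)-H^0(\hat x)]_\vartheta .
\end{aligned}\tag{3.4}
$$

**Idea of the construction.** The oracles reveal $w$ slowly, in order of rank. They almost never reveal $h$ or $u$, which supply test points for the gaps. The pair $(s,h)$ keeps the error at least of order $\varepsilon_T$ until a method reaches layer $T$.

The chain $\kappa^2G$ has to be weak in order to be hard to detect, so probing it barely affects the inner gap. The cost of probing must come from the outer gap, which tests only against $X_F^*$. This set is free in all directions of a layer that are orthogonal to $d$. A method that has located only $l$ entries of a layer misses the direction $d$ by an angle of order $2^{-l}$. The same factor $2^{-l}$ multiplies the signal that reveals the next entry. The outer gap therefore controls the signal at every scale.

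### 3.2 The damped regularized method

**Algorithm 1** (damped regularized pass). *Input:* $x_1=z_1\in X$ and parameters $\eta,\gamma,\beta,N$. For $k=1,\dots,N$, set
$$
\begin{aligned}
\mathfrak A_k&=\eta^{-1}\mathfrak F(x_k,\xi_k)+\mathfrak H(x_k,\xi_k),\\
x_{k+1}&=\mathbf{proj}_X\big(x_k-\beta(x_k-z_k)-\gamma\mathfrak A_k\big),\qquad z_{k+1}=z_k+\beta(x_k-z_k).
\end{aligned}
$$
*Return* $\frac1N\sum_{k=1}^Nx_k$.

For $\epsilon=8^{-i}$ with $i\ge1$, a *run of accuracy $\epsilon$* starts from a fixed point of $X$ and uses $\eta=\epsilon$.

- On $\mathcal P_0$, it is one pass with $\gamma=\beta=\epsilon^3$ and $N=\epsilon^{-4}$.
- On $\mathcal P_1$, it consists of passes $j=1,\dots,i$, each started at the output of the previous one. With $\delta_j=8^{-j}$, pass $j$ uses $\gamma=\delta_j\epsilon^2$, $\beta=\delta_j^{2/3}\epsilon^2$ and $N=16/\gamma$.

Let $N(\epsilon)$ be the total number of steps in the run.

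**Algorithm 2** (runs at random times). Choose $\bar x^0\in X$. For epochs $i=1,2,\dots$, put $\epsilon=8^{-i}$ and proceed as follows.

1. Let $L_i=\lceil N(\epsilon)\epsilon^{-p/2}\rceil$ on $\mathcal P_0$, and $L_i=N(\epsilon)\epsilon^{-1/3}$ on $\mathcal P_1$. The epoch has $2L_i$ steps.
2. Draw a starting step uniformly from the first $L_i$ steps. From that step, execute a run of accuracy $\epsilon$ and call its output $\bar x^i$.
3. At all other steps of the epoch, use $\bar x^{i-1}$ as the iterate.

## 4 Convergence analysis

We first state the two properties of the hard instance that drive the lower bounds. Let $P$ be the orthogonal projection onto
$$\mathcal N=\{g:\ \langle d,g_j\rangle=0\text{ for all }j\},$$
and put
$$\Delta(x)=\|P(M-\mu RI)w\|,\qquad\bar\Delta(x)=\min\{\Delta(x),a\}.$$

**Lemma 1.** *For every placement, (3.2) and (3.4) define an instance in $\mathcal P_\mu$. If $x\in X$ has $h=0$ and $u=0$, then*
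$$S(x)\ge\frac{\varepsilon_T}{4}\mathbf 1\{w_T=0\}+\frac{\bar\Delta(x)^2}{8a}. \tag{4.1}$$
*For $\mu=0$, the last term can be replaced by $\bar\Delta(x)$.*

**Lemma 2.** *There is an absolute constant $C_0$ such that every $x\in X$ with $h=0$ and $t(x)<T$ satisfies*
$$\sum_{i\ge1}i\,q_i(x)\le C_0\kappa^4\big(\bar\Delta(x)^2+2^{-T}\big).$$

The upper bounds follow from an estimate of the total error along a run.

**Lemma 3.** *Let $x_1,\dots,x_{N(\epsilon)}$ be the iterates of a run of accuracy $\epsilon$, and let $\bar x$ be its output.*

*(a) On $\mathcal P_0$, we have $\mathbb E\,\mathrm{Err}(\bar x)^2\lesssim\epsilon^2$ and $\sum_k\mathbb E\,\mathrm{Err}(x_k)^2\lesssim N(\epsilon)\epsilon$.*

*(b) On $\mathcal P_1$, we have $N(\epsilon)\asymp\epsilon^{-3}$, $\mathbb E\,\mathrm{Err}(\bar x)\lesssim\epsilon$ and $\sum_k\mathbb E\,\mathrm{Err}(x_k)\lesssim N(\epsilon)\epsilon^{2/3}$.*

In the theorems below, $c>0$ is an absolute constant. The lower bounds allow the method to know $K$ and $p$. Their instances have dimension polynomial in $K$.

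### 4.1 Monotone outer operator

**Theorem 1.** *Fix $p\in[1,2]$, $K\ge1$ and any method.*

*(a) There is an instance in $\mathcal P_0$ on which, with probability at least $4/5$,*
$$\Big(\frac1K\sum_{k=1}^K\mathrm{Err}(x_k)^p\Big)^{1/p}\ge cK^{-2/(8+p)}.$$

*(b) There is an instance in $\mathcal P_0$ on which $\frac1K\sum_{k=1}^K\mathbb E S(x_k)\ge cK^{-2/9}$.*

*In both parts, $H$ is affine, and $F$ and $H$ are Lipschitz with absolute constants.*

**Theorem 2.** *For $p\in[1,2]$, Algorithm 2 has last-iterate rate $k^{-2/(8+p)}$ in $L^p$ on $\mathcal P_0$.*

**Remark 1.** For $rp<1$, the average of $k^{-rp}$ over $k\le K$ is $\mathcal O(K^{-rp})$. Theorem 1 therefore has three consequences.

- The exponent in Theorem 2 is optimal.
- No method has both expected gaps $\mathcal O(k^{-r})$ at its iterates, uniformly on $\mathcal P_0$, with $r>2/9$. This covers R-OpEx with any step sizes, regularization weights and batch sizes, where $k$ counts samples.
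- If on every instance $\mathrm{Err}(x_k)\le Ck^{-r}$ holds for all $k$ simultaneously with probability at least $1/2$, then $r\le1/5$.

### 4.2 Strongly monotone outer operator

**Theorem 3.** *Fix $K\ge1$ and any method.*

*(a) There is an instance in $\mathcal P_1$ on which $\frac1K\sum_{k=1}^K\mathbb E S(x_k)\ge cK^{-3/10}$.*

*(b) There is an instance in $\mathcal P_1$ on which $\mathbb E S(x_K)\ge cK^{-1/3}$.*

**Theorem 4.** *On $\mathcal P_1$, Algorithm 2 has last-iterate rate $k^{-3/10}$ in $L^1$. A single run returns $\bar x$ with $\mathbb E\,\mathrm{Err}(\bar x)\lesssim\epsilon$ after $\mathcal O(\epsilon^{-3})$ oracle calls.*

**Remark 2.** In Theorem 3(b), $x_K$ can be any point of $X$ computed from $K-1$ answers. The oracle complexity of $\mathcal P_1$ is therefore $\Theta(\epsilon^{-3})$. This contradicts the bound $\mathcal O(\epsilon^{-4/5})$ of [1, Remark 3 and Theorem 4].

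The outer operators in Theorem 3 are bounded by $\Lambda$, but their Lipschitz constants grow with $K$. They satisfy the nonsmooth assumption of [1] with $L_H=0$ and $M_H=2\Lambda$. We make no optimality claim for strongly monotone $H$ with a fixed Lipschitz constant.

## 5 Conclusion and discussion

Requiring the sampled points to be accurate raises the dimension-free cost of expected error $\epsilon$ from $\mathcal O(\epsilon^{-4})$ to $\Theta(\epsilon^{-9/2})$ for monotone BVIs. With a strongly monotone outer operator, it raises the cost from $\Theta(\epsilon^{-3})$ to $\Theta(\epsilon^{-10/3})$.

Algorithm 2 serves to show that these bounds are sharp. It waits for most of each epoch, and it controls each iterate in $L^p$ without controlling whole sample paths. We do not know whether $k^{-1/5}$ is attainable along whole paths, even up to logarithms. The lower bounds use high dimension and noise for which only the variance is bounded, so fixed dimension and light-tailed noise are not covered.

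## A Appendix

### A.1 Analysis of Lemma 1

**The map $B$.** For $\alpha\in\mathbb R^2$, put
$$\lambda=\sqrt{\max\{0,\ \|\alpha\|^2/(4a^2)-1\}},\qquad B_0(\alpha)=(\lambda I-J)^{-1}\alpha .$$
Then $f=B_0(\alpha)$ has norm $\min\{\|\alpha\|,2a\}$, and $f=J\alpha$ if $\|\alpha\|\le2a$. The vector $\lambda f$ lies in the normal cone at $f$ of the disc of radius $2a$. Since $\alpha=\lambda f-Jf$ and $J$ is skew,
$$\langle\alpha-\alpha',f-f'\rangle=\langle\lambda f-\lambda'f',f-f'\rangle\ge0 .$$

Let $B(\alpha)$ be the mean of $B_0$ over the disc of radius $a/2$ around $\alpha$. Averaging preserves monotonicity and gives (3.1). Because $\|B_0\|\le2a$ and the disc has radius $a/2$, the map $B$ is Lipschitz with an absolute constant.

**Membership in $\mathcal P_\mu$.** Let a tilde denote the difference of a quantity between two points. Monotonicity of $B$ gives $\langle\tilde G,\tilde\zeta\rangle\ge\tilde\zeta_T^2$. Hence
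$$\langle\tilde F,\tilde x\rangle\ge(\tilde s-\tilde h)^2+\kappa\tilde\zeta_T(\tilde s-\tilde h)+\kappa^2\tilde\zeta_T^2\ge0 .$$
The map $M$ is the identity minus a map of norm at most one, so
$$\langle\tilde H^0,\tilde x\rangle=R^{-1}\langle M(\tilde w-\tilde u),\tilde w-\tilde u\rangle\ge0 .$$

On $X$ we have $\|x\|\le3$, $|\zeta_T|\le2$ and $\|G(\zeta)\|\le4a\sqrt T+2\le6$. Together with $\|Z\|\le3$ and $\|M\|\le2$, this gives $\|F\|\le8$ and $\|H\|\le17$. The Lipschitz constants of $F$ and $H$ are $\mathcal O(1)$ and $\mathcal O(1/R)$, respectively.

For $q>0$, the vector $[v]_q$ has mean $v$ and variance $\|v\|^2(1-q)/q$. Also, $q_i=0$ only if $f_i=0$. Both oracles are therefore unbiased, with variance at most $\sum_i2^{-i}+\vartheta\le2$. Zeros of $F$ are exhibited below, so $X_F^*\ne\emptyset$.

**The feasibility gap.** Let $x$ have $h=0$ and $u=0$. We claim that
$$\mathrm{Gap}_F(x)\ge-(s+\kappa\zeta_T). \tag{A.1}$$
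This is clear if the right side is not positive. Otherwise $s<1$, so the point $y=(s+1,1,w,0)$, with all other coordinates zero, lies in $X$. It gives
$$\langle F(y),x-y\rangle=-(s-1+\kappa\zeta_T)-1=-(s+\kappa\zeta_T).$$

**The optimality gap.** Let $\sigma=a/2$ if $w_T=0$, and $\sigma=0$ otherwise. Define
$$w^*_j=ab^{j-T}d,\qquad v_j=\frac{\sigma j}{T+1}\,d .$$
Both arrays are orthogonal to $\mathcal N$ and have norm at most $a\sqrt T\le R$. For $g\in\mathcal N$ with $\|g\|\le R$, the point
$$y=(-\kappa a,\ 0,\ w^*+g,\ v+g),$$
with all other coordinates zero, therefore lies in $X$.

We have $Z(w^*+g)=(a,\dots,a)$, and $G(a,\dots,a)=0$ by (3.1). Thus $F(y)=0$ and $y\in X_F^*$.

Let $\mathbf d$ be the array with last layer $d$ and all other layers zero. Direct calculation gives
$$(M/R+\mu I)w^*=\kappa\mathbf d,\qquad (M+M^\top)v=\sigma\mathbf d .$$
Consequently,
$$H(y)=\Big(1,\ \ 0,\ \ (\kappa-\sigma/R)\mathbf d-(M^\top/R-\mu I)g,\ \ (M/R+\mu I)(v+g)\Big).$$
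The spaces $\mathcal N$ and $\mathcal N^\perp$ are invariant under $M$ and $M^\top$. Expanding the inner product thus gives
$$
\begin{aligned}
\langle H(y),x-y\rangle={}&s+\kappa a+(\kappa-\sigma/R)(\zeta_T-a)-\langle(M/R+\mu I)v,v\rangle\\
&-R^{-1}\langle g,(M-\mu RI)w\rangle-2\mu\|g\|^2 .
\end{aligned}
$$
Here $\langle Mv,v\rangle=\frac\sigma2\langle\mathbf d,v\rangle\le\sigma^2/2$ and $\mu\|v\|^2\le\mu T\sigma^2/3\le\sigma^2/(3R)$.

For $r\in[0,R]$, take $g=-rP(M-\mu RI)w/\Delta$, or $g=0$ if $\Delta=0$. Adding (A.1) cancels the terms in $s$ and $\kappa$, and leaves
$$S(x)\ge\frac{\sigma(a-\zeta_T)-\sigma^2}{R}+\frac{r\Delta}{R}-2\mu r^2 .$$
The first term equals $\frac14\varepsilon_T\mathbf 1\{w_T=0\}$.

For $\mu=0$, take $r=1$. The remaining terms equal $\Delta$, and $\Delta\ge\bar\Delta\ge\bar\Delta^2/a$.

For $\mu=1$ we have $a=R^2$. Take $r=\bar\Delta/(4R)\le R$. The remaining terms are at least $\bar\Delta^2/(8a)$. ∎

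### A.2 Analysis of Lemma 2

Write $t=t(x)$, so that $T/2\le t\le T-1$ and $w_j=0$ for $j>t$. Put $\varphi_j=2^{j-t}\langle d,w_j\rangle$. We first show that
$$\|\varphi\|\le10\,\Delta. \tag{A.2}$$

Let $V=(M-\mu RI)w$, so that $V_j=(1-\mu R)w_j-w_{j+1}$. Fix $j\le t$ and put $l=t+1-j$. The entries $w_{j,l}$ and $w_{j+1,l}$ have rank greater than $t$, so $V_{j,l}=0$. Therefore
$$(PV)_{j,l}=-d_l\langle d,V_j\rangle=-\frac{d_0}{2}\Big((1-\mu R)\varphi_j-\frac12\varphi_{j+1}\Big).$$
Take the Euclidean norm over $j\le t$ and use $\mu R\le\frac14$. This gives $\Delta\ge\frac{d_0}2\big(\frac34-\frac12\big)\|\varphi\|$, which implies (A.2).

Next we bound the signal. Since $\zeta_j=0$ for $j>t$, in particular for $j=T$, we have $G_j(\zeta)=0$ for $j>t+1$. With $\zeta_0=\zeta_{T+1}=0$, property (3.1) gives the two bounds
$$|G_j(\zeta)|\le4a,\qquad |G_j(\zeta)|\le2|\zeta_{j-1}|+4|\zeta_j|+2|\zeta_{j+1}|+a\mathbf 1\{j=1\}.$$
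Put $Q=\sum_{j\le t+1}4^{j-t}G_j(\zeta)^2$. The first bound gives $Q\lesssim a^2$. The second bound, together with $2^{j-t}|\zeta_j|\le3|\varphi_j|$ and (A.2), gives $Q\lesssim\Delta^2+4^{-t}$. Hence $Q\lesssim\bar\Delta^2+2^{-T}$.

Since $h=0$, the component of $F(x)$ at $w_{j,l}$ is $\kappa^2b^{T-j}G_j(\zeta)d_l$. Summing its square over $j+l=t+i$ gives $\|f_i(x)\|^2\le9\kappa^44^{-i}Q$. Thus
$$\sum_ii\,q_i(x)\le9\kappa^4Q\sum_ii2^{-i}=18\kappa^4Q. \qquad ∎$$

### A.3 Analysis of Theorems 1 and 3

Draw the placement uniformly at random, independently of the method. The set $X$ does not depend on it. It suffices to prove each bound for this random instance, since some fixed placement then satisfies the same bound.

**Step 1: an ideal interaction.** We define a second interaction that uses the same method, placement and random variables. It maintains a level $t_k$, with $t_1=T/2$. At step $k$, the $w$-coordinates of rank at most $t_k$ are called *revealed*.

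Given the query $x_k$, obtain $y_k$ from $\hat x_k$ by setting all unrevealed hidden coordinates to zero. In particular, $y_k$ has $h=0$, $u=0$ and $t(y_k)\le t_k$. Answer by (3.4), with $y_k$ in place of $\hat x_k$ and without the two terms $[\cdot]_\vartheta$. Let $I_k$ be the largest $i$ whose coin shows heads, or $0$ if there is none. Put $t_{k+1}=t_k+I_k$.

At $y_k$, the $h$- and $u$-components of $F$ and $H^0$ vanish. Also, $Mw$ is supported on ranks at most $t(y_k)$. Hence the coin biases at step $k$ use only the positions of the revealed coordinates, and the answers use only the positions of the $w$-coordinates of rank at most $t_{k+1}$.

We may therefore draw each position at the moment it is revealed. Given the past, each unrevealed position is uniform over at least $n_0-3T^2$ coordinates. A query has at most $4\nu^{-2}$ entries of absolute value above $\nu$ in each ball. By a union bound and the choice of $n_0$,
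$$\mathbb P(y_k\ne\hat x_k)\le\vartheta .$$

The real and ideal interactions agree as long as $y_k=\hat x_k$ and both $\vartheta$-coins show tails. By (3.3), with probability at least $1-3K\vartheta$, the real iterates satisfy
$$S(x_k)\ge S(y_k)-\vartheta\qquad\text{for all }k\le K. \tag{A.3}$$

**Step 2: the cost of reaching the last layer.** Put $\bar\Delta_k=\bar\Delta(y_k)$ and
$$W=\frac{T}{40C_0\kappa^4}.$$
Then $W\asymp T^3$ for $\mu=0$, and $W\asymp T^5$ for $\mu=1$. Suppose that $K2^{-T}\le W$. We claim that, with probability at least $9/10$,
$$t_K<T\qquad\text{or}\qquad\sum_{k=1}^K\bar\Delta_k^2>W. \tag{A.4}$$

Let $\chi_k$ be the indicator of the event that $t_k<T$ and $\sum_{i\le k}\bar\Delta_i^2\le W$. It is determined before the coins of step $k$ are tossed. Lemma 2 gives
$$\mathbb E\sum_{k\le K}\chi_kI_k\le C_0\kappa^4\,\mathbb E\sum_{k\le K}\chi_k\big(\bar\Delta_k^2+2^{-T}\big)\le2C_0\kappa^4W=\frac T{20}.$$
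If (A.4) fails, then $\sum_{k\le K}\chi_kI_k\ge T/2$. Markov's inequality proves the claim.

If $t_K<T$, then every $y_k$ with $k\le K$ has $w_T=0$. By Lemma 1, $S(y_k)\ge0$ always holds, and on the event (A.4),
$$\frac1K\sum_{k\le K}S(y_k)\ge\min\Big\{\frac{\varepsilon_T}4,\ \frac W{8aK}\Big\}. \tag{A.5}$$
For $\mu=0$ we also have $S(y_k)^p\ge\bar\Delta_k^p\ge a^{p-2}\bar\Delta_k^2$. On the same event,
$$\frac1K\sum_{k\le K}S(y_k)^p\ge\min\Big\{\Big(\frac{\varepsilon_T}4\Big)^p,\ \frac{a^{p-2}W}{K}\Big\}. \tag{A.6}$$

**Step 3: choice of parameters.** Let $T$ be the least even integer with $T\ge C_1K^{\omega}$, where $\omega\ge1/10$ is chosen below. For a large absolute constant $C_1$, we have $T\ge4$ and $K2^{-T}\le T^{10}2^{-T}\le W$.

Take $\vartheta=c_1\varepsilon_T/K$ with a sufficiently small absolute constant $c_1$. Then $1/\nu$ and $n_0$ can be taken polynomial in $K$. Since $|S|\le2\Lambda^2$, relation (A.3) gives
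$$\mathbb ES(x_k)\ge\mathbb ES(y_k)-(1+12\Lambda^2K)\vartheta. \tag{A.7}$$
The last term is an arbitrarily small multiple of $\varepsilon_T$.

*Theorem 1(a).* Take $\mu=0$ and $\omega=2/(8+p)$, so that $\varepsilon_T=1/T\asymp K^{-2/(8+p)}$. Then
$$a^{p-2}W/K\gtrsim T^{4-p/2}/K\ge T^{-p},$$
so the right side of (A.6) is $\gtrsim\varepsilon_T^p$. Events (A.3) and (A.4) hold together with probability at least $4/5$. On their intersection, $0\le S(y_k)\le2\,\mathrm{Err}(x_k)+\vartheta$. Minkowski's inequality now gives the claim.

*Theorem 1(b).* Take $\mu=0$ and $\omega=2/9$. Then $W/(aK)\gtrsim T^{7/2}/K\ge\varepsilon_T$. Combine (A.5), the nonnegativity of $S(y_k)$, and (A.7).

*Theorem 3(a).* Take $\mu=1$ and $\omega=1/10$, so that $\varepsilon_T=T^{-3}\asymp K^{-3/10}$. Then $W/(aK)\gtrsim T^7/K\ge\varepsilon_T$, and we conclude in the same way.

*Theorem 3(b).* Take $\mu=1$ and $\omega=1/9$, so that $\varepsilon_T\asymp K^{-1/3}$. For large $C_1$ we have $Ka^2=KT^{-4}\le W$, which excludes the second alternative in (A.4). Thus $S(y_K)\ge\varepsilon_T/4$ with probability at least $9/10$. Nonnegativity of $S(y_K)$ and (A.7) finish the proof. ∎

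### A.4 Analysis of Lemma 3

Consider one pass of Algorithm 1. In every pass that we use, $\beta\le\frac13$ and $m=1/\beta$ is an integer with $m\le N$. For the analysis only, continue the recursion up to step $2N$. Put
$$A=\eta^{-1}F+H,\qquad \psi_k=\mathfrak A_k-A(x_k),\qquad \delta=\gamma/\eta^2,\qquad r_k=\|x_k-z_k\|,$$
$$\Phi_k(y)=\|x_k-y\|^2+\|z_k-y\|^2,\qquad \Gamma(x)=\sup_{y\in X}\langle A(y),x-y\rangle\ge0 .$$
The conditional second moments of $\mathfrak A_k$ and $\psi_k$ are $\lesssim\eta^{-2}=\delta/\gamma$.

For $y\in X_F^*$ and $x\in X$ we have $\langle F(y),x-y\rangle\ge0$, so $\mathrm{Gap}_H\le\Gamma$. Also, $\mathrm{Gap}_F\le\eta\Gamma+\eta\Lambda^2$. Hence
$$\mathrm{Err}\le\Gamma+\Lambda^2\eta. \tag{A.8}$$

**One iteration.** Let $x_k'=x_k-\beta(x_k-z_k)$. For $y\in X$, expanding squares and using the projection inequality give
$$\|x_k'-y\|^2+\|z_{k+1}-y\|^2=\Phi_k(y)-2\beta(1-\beta)r_k^2,$$
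$$\|x_{k+1}-y\|^2\le\|x_k'-y\|^2-2\gamma\langle\mathfrak A_k,x_{k+1}-y\rangle-\|x_{k+1}-x_k'\|^2 .$$
Put $\ell=\|x_{k+1}-x_k\|\le\Lambda$. Then $\|x_{k+1}-x_k'\|^2\ge\ell^2/2-\beta^2r_k^2$, and
$$2\gamma\|\mathfrak A_k\|\ell-\ell^2/2\le Y_k:=\min\{2\gamma^2\|\mathfrak A_k\|^2,\ 2\gamma\Lambda\|\mathfrak A_k\|\}.$$
Since $\beta\le\frac13$, we obtain
$$2\gamma\langle\mathfrak A_k,x_k-y\rangle+\beta r_k^2\le\Phi_k(y)-\Phi_{k+1}(y)+Y_k. \tag{A.9}$$
Given the past, $Y_k$ has mean $\lesssim\gamma\delta$ and second moment $\lesssim\gamma\delta$.

**Energy estimate.** We use the Debrunner–Flor theorem [22]. It states that if $X$ is compact and convex, $A_0:X\to\mathbb R^n$ is monotone and $\phi:X\to\mathbb R^n$ is continuous, then some $x^\circ\in X$ satisfies $\langle A_0(x)-\phi(x^\circ),x-x^\circ\rangle\ge0$ for all $x\in X$.

With $A_0(x)=A(x)-\mu x$ and $\phi(x)=-\mu x$, it gives a point $x^\circ$ such that
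$$\langle A(x),x-x^\circ\rangle\ge\mu\|x-x^\circ\|^2\qquad\text{for all }x\in X.$$
We use the same $x^\circ$ for all passes of a run. Summing (A.9) at $y=x^\circ$ and taking expectations yields, for $N'\le2N$,
$$\mathbb E\Big[\Phi_{N'+1}(x^\circ)+\sum_{k\le N'}\big(2\gamma\mu\|x_k-x^\circ\|^2+\beta r_k^2\big)\Big]\le2\,\mathbb E\|x_1-x^\circ\|^2+CN'\gamma\delta. \tag{A.10}$$

**Windows.** Let $\mathcal I=\{k,\dots,k+L-1\}$, and let $\bar x_{\mathcal I}$ be the mean of the iterates with indices in $\mathcal I$. Put $D=x_{k+L}-x_k+z_{k+L}-z_k$. The function $\Phi_k-\Phi_{k+L}$ is affine with gradient $2D$, and its value at $x_k$ is at most $r_k^2$.

Sum (A.9) over $\mathcal I$, and use the $\mu$-strong monotonicity of $A$ and Jensen's inequality. For all $y\in X$,
$$\langle A(y),\bar x_{\mathcal I}-y\rangle+\mu\|\bar x_{\mathcal I}-y\|^2\le\langle v,y-x_k\rangle+\rho,$$
where
$$v=\frac D{\gamma L}+\frac1L\sum_{j\in\mathcal I}\psi_j,\qquad \rho=\frac{r_k^2+\sum_{j\in\mathcal I}Y_j}{2\gamma L}+\frac1L\Big|\sum_{j\in\mathcal I}\langle\psi_j,x_k-x_j\rangle\Big| .$$
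Maximizing over $y$ gives
$$\Gamma(\bar x_{\mathcal I})\le\begin{cases}\Lambda\|v\|+\rho,&\mu=0,\\ \|v\|^2+\|\bar x_{\mathcal I}-x_k\|^2+\rho,&\mu=1.\end{cases} \tag{A.11}$$

Let $\Omega=\frac1L\sum_{j\in\mathcal I}\|x_j-x_k\|^2\le\Lambda^2$. Orthogonality of martingale differences gives
$$\Big\|\frac1L\sum_{j\in\mathcal I}\psi_j\Big\|_{L^2}^2\lesssim\frac\delta{\gamma L},\qquad \Big\|\frac1L\sum_{j\in\mathcal I}\langle\psi_j,x_k-x_j\rangle\Big\|_{L^2}^2\lesssim\frac{\delta\,\mathbb E\Omega}{\gamma L}.$$
The variable $\sum_{j\in\mathcal I}Y_j/(\gamma L)$ has mean $\lesssim\delta$. Splitting it into conditional means and a martingale shows that its $L^2$ norm is $\lesssim\delta+\sqrt{\delta/(\gamma L)}$. Substituting these bounds into (A.11) gives
$$\|\Gamma(\bar x_{\mathcal I})\|_{L^2}\lesssim\frac{\|D\|_{L^2}+\|r_k\|_{L^2}}{\gamma L}+\delta+\sqrt{\frac\delta{\gamma L}}\qquad(\mu=0), \tag{A.12}$$
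$$\mathbb E\,\Gamma(\bar x_{\mathcal I})\lesssim\frac{\mathbb E\|D\|^2}{(\gamma L)^2}+\frac{\mathbb Er_k^2+\delta}{\gamma L}+\delta+\mathbb E\Omega\qquad(\mu=1). \tag{A.13}$$

For the short windows, with $L=m$ and $k\le N$, put
$$U_k^2=r_k^2+r_{k+m}^2+\frac1m\sum_{j\in\mathcal I}r_j^2 .$$
For $k\le j\le k+m$, the anchor moves by $\|z_j-z_k\|\le\beta\sum_{i\in\mathcal I}r_i\le U_k$. Hence $\|x_j-x_k\|\le r_j+2U_k$, and
$$\|D\|^2+\Omega\lesssim U_k^2,\qquad \sum_{k\le N}U_k^2\le3\sum_{k\le2N}r_k^2. \tag{A.14}$$
By (A.8) and the Lipschitz continuity of $\mathrm{Err}$,
$$\mathrm{Err}(x_k)\lesssim\Gamma(\bar x_{\mathcal I})+\eta+U_k. \tag{A.15}$$

**Part (a).** Here $\delta=\eta=\epsilon$, $\gamma N=1/\epsilon$ and $\gamma m=1$. Applying (A.12) to the whole pass and using (A.8) gives $\|\mathrm{Err}(\bar x)\|_{L^2}\lesssim\epsilon$.

For the short windows, (A.12), (A.14) and (A.15) give $\mathbb E\,\mathrm{Err}(x_k)^2\lesssim\mathbb EU_k^2+\epsilon$. By (A.10) and (A.14),
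$$\sum_{k\le N}\mathbb EU_k^2\lesssim1/\beta=N\epsilon .$$
This proves (a).

**Part (b).** In pass $j$ we have $\delta=\delta_j\ge\eta$, $\gamma N=16$ and $\gamma m=\delta^{1/3}$. Let $\Pi_j$ be the expected squared distance from the output of pass $j$ to $x^\circ$, and let $\Pi_0\le\Lambda^2$ be the same quantity for the starting point.

By (A.10) and convexity, $\Pi_j\le\Pi_{j-1}/16+C\delta_j$. Since $\delta_{j-1}=8\delta_j$, induction gives $\Pi_j\lesssim\delta_j$. The right side of (A.10) is thus $\lesssim\delta$ in every pass. Together with (A.14), this gives
$$\frac1N\sum_{k\le N}\mathbb EU_k^2\lesssim\frac{\delta}{\beta N}\lesssim\delta^{4/3}.$$

For the short windows, (A.13)–(A.15) give
$$\mathbb E\,\mathrm{Err}(x_k)\lesssim\delta^{-2/3}\mathbb EU_k^2+\delta^{2/3}+\mathbb EU_k .$$
By the Cauchy–Schwarz inequality, the average of the right side over $k\le N$ is $\lesssim\delta^{2/3}$. Pass $j$ has $16\epsilon^{-2}\delta_j^{-1}$ steps. Hence $N(\epsilon)\asymp\epsilon^{-3}$, and the total expected error of the run is
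$$\lesssim\epsilon^{-2}\sum_{j}\delta_j^{-1/3}\lesssim\epsilon^{-7/3}\asymp N(\epsilon)\epsilon^{2/3}.$$

Finally, take the whole last pass as the window. Then $\delta=\epsilon$ and $r_1=0$, and (A.10) gives $\mathbb E\|D\|^2+\mathbb E\Omega\lesssim\epsilon$. Relations (A.13) and (A.8) yield $\mathbb E\,\mathrm{Err}(\bar x)\lesssim\epsilon$. ∎

### A.5 Analysis of Theorems 2 and 4

On $\mathcal P_1$, set $p=1$. Suppose that step $k$ belongs to epoch $i$, and put $\epsilon=8^{-i}$. Let $\tilde x_1,\dots,\tilde x_{N(\epsilon)}$ be the iterates of the run in this epoch.

The starting step is independent of the run. For each $j$, step $k$ is the $j$-th step of the run with probability at most $1/L_i$. Hence
$$\mathbb E\,\mathrm{Err}(x_k)^p\le\mathbb E\,\mathrm{Err}(\bar x^{i-1})^p+\frac1{L_i}\sum_{j\le N(\epsilon)}\mathbb E\,\mathrm{Err}(\tilde x_j)^p .$$

The first term is $\lesssim\epsilon^p$ by Lemma 3, or by boundedness if $i=1$. By Lemma 3 and Jensen's inequality, the sum is $\lesssim N(\epsilon)\epsilon^{p/2}$ on $\mathcal P_0$ and $\lesssim N(\epsilon)\epsilon^{2/3}$ on $\mathcal P_1$. The choice of $L_i$ makes the second term $\lesssim\epsilon^p$ as well.

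The epoch lengths grow geometrically, so $k\lesssim L_i$. On $\mathcal P_0$ we have $L_i\asymp\epsilon^{-4-p/2}$, which gives $\epsilon\lesssim k^{-2/(8+p)}$. On $\mathcal P_1$ we have $L_i\asymp\epsilon^{-10/3}$, which gives $\epsilon\lesssim k^{-3/10}$. The statement about a single run in Theorem 4 is Lemma 3(b). ∎
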